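# What several memoryless bandit players can learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several players each pull one of finitely many arms in every period. Each sees only her own reward, which is nonnegative, has finite variance, and has an unknown distribution depending on all the arms pulled. A player who discards her arm gets a random one and forgets everything. For any measurable solution concept that ignores labels, we give one such policy under which the frequencies of play converge almost surely to the solution. This holds for almost every array of mean rewards, provided that there are at least two players, each with at least two arms, and all of them use the policy. For a single player the statement is false. A second, simpler policy maximizes the potential in the long run in every potential game.

*Keywords:* Multiarmed bandit problem; memoryless policy; learning in games; Nash equilibrium; potential game

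2020 Mathematics Subject Classification: Primary 62L05; 91A26; 60G40

## 1. Introduction

This paper is about $m$ players, each with her own finite set of arms. In every period each player pulls one arm and receives a random reward, whose unknown distribution depends on the arms pulled by all the players. She sees this reward and nothing else. She may keep her arm or exchange it for a randomly chosen one, but at each exchange she forgets everything, including the time and the number of exchanges so far. We ask which long-run patterns of play such players can learn.

For one player seeking the largest average reward, policies of this kind were studied by Herschkorn, Peköz and Ross [10] for binary rewards and by Peköz [13] for nonnegative rewards. Policy A of [13] tries an arm $t$ times and then keeps it for a time given by a product formed from the rewards. It can be made nearly optimal by taking $t$ large. Policy B can be made exactly optimal, but it increases $t$ at each exchange and so needs a counter. The motivation in [13] is a cache with no room for data about the pages it does not hold. A cache has many slots, and the value of a page in one slot depends on what the others contain. This leads to the problem with several players.

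Learning from one's own rewards alone is called completely uncoupled learning in game theory. Regret testing [7] approaches Nash equilibrium, and a version with time-varying parameters converges in almost every game [9]. Other rules spend most of the time, when a parameter is small, at efficient equilibria [14], at maximizers of total reward [12], or at maximizers of a potential [11]. Noisy rewards are handled in [3] using a common schedule of epochs. Some of these results assume less about the game than our main theorem does. All of the rules, however, carry something across a change of arm, such as a benchmark reward, a mood, an arm to return to, or the time. We show that in almost every game nothing needs to be carried across, and that this is true for every solution concept.

The reason is that the players need not all forget at the same moment. A player can pass on what she knows through the time at which she discards her arm, and can be told it again later. Coding by timing is familiar from [1], signalling through other players' rewards from [5], and storing memory in a group of forgetful agents from [6]. There are two difficulties here. A player who has just forgotten cannot tell whether anyone else remembers, so she must not wait too long. Also, noise destroys the shared memory again and again, and it must be rebuilt at negligible cost by players who do not know how many they are.

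Section 2 gives the policies and the theorems, and Section 3 gives the proofs.

## 2. Main results

Player $i$ has a finite set of arms $S_i$, and an element of $A=S_1\times\dots\times S_m$ is called a *profile*. Given the past and the current profile $a$, the vector of rewards has a distribution depending only on $a$. Its coordinates are nonnegative, have finite variance, and may be dependent. Let $u_i(a)$ be the mean reward of player $i$, and let $u$ be the array of all these means.

A *holding* is the run of pulls from the time a player takes an arm until she discards it. Each holding uses an arm drawn uniformly from $S_i$, possibly the one just discarded. A *memoryless policy* is a randomized stopping rule for the rewards of one holding. Every player applies it afresh in every holding, with independent randomization. It cannot use $m$, the sets $S_i$, or the label of any player or arm.

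A *solution concept* is a Borel map $\sigma$ that assigns to every real array $u$, of every size, a probability distribution $\sigma_u$ on its profiles, and that commutes with relabelling the players and their arms. We say that a policy *learns* $\sigma$ in a game if, when all players use it, the fraction of periods with profile $a$ tends almost surely to $\sigma_u(a)$ for every $a$. Recall that $u$ is a *Lebesgue point* of $\sigma$ if the average of $\|\sigma_v-\sigma_u\|$ over $v$ in a cube centred at $u$ tends to zero as the cube shrinks. Every continuity point is a Lebesgue point, and so is almost every $u$.

Our first policy needs some constants. Let $x_k=2^{2^{5^k}}$, so that $\log_2x_{k+1}=(\log_2x_k)^5$. For each *level* $\ell\ge1$ put $b_\ell=x_{3\ell}$, $c_\ell=x_{3\ell+1}$ and $N_\ell=x_{3\ell+2}$. Dropping the subscript, put
$$B=b^\ell,\qquad Q=4B^2,\qquad K=(\log_2c)^2,\qquad T=N^2/c.$$
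A *reading* is a multiple of $1/\ell$ in $[0,\ell^2]$. A *record* has $2K$ rows, each a list of at most $2K$ readings. A *message* consists of a record and a step number in $\{1,\dots,c^2\}$. Number the messages $0,\dots,J-1$ and let $\varepsilon=cJQ/T$. Since $J\le c^2(\ell^3+2)^{4K^2}$, we have $\varepsilon<1$ and, as $\ell\to\infty$,
$$Q=c^{o(1)},\qquad cJ=N^{o(1)},\qquad \varepsilon=N^{-2+o(1)}.\tag{2.1}$$

**Policy C.** On taking an arm, choose a role at random. For each $\ell\geq1$, with probability $b_\ell^{-2}$ be *blind* at level $\ell$, which means pulling the arm $b_\ell$ times and discarding it. For each $\ell\ge1$, with probability $1/N_\ell$ be a *listener* at level $\ell$. With the remaining probability pull the arm once and discard it (level 0).

A listener computes $Y_n$, the average of $\min(R_j,\ell^2)$ over $n-b<j\le n$, where $R_j$ is the $j$th reward of the holding. She has an *alarm* at pull $n\ge2b$ if $|Y_n-Y_{n-b}|>2/\ell$. Her *timer* counts the pulls since her last alarm, or since the holding began if there has been none. She is *fresh* until she has heard a message, and *informed* afterwards. After each pull she acts as follows.

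1. At an alarm with timer value $s>Q/2$, she *hears* the message whose number is the integer nearest to $s/Q$, modulo $J$. At an alarm with $s\le Q/2$, she discards the arm if she is fresh.
2. If there is no alarm and the timer equals $Q/2$, she takes a reading by rounding $Y_n$ down, and prepares a message. If fresh, she uses step number $k=1$ and an empty record. If informed, she uses the last message heard, with its step number advanced cyclically by one to give $k$. If $k\le2K$, she replaces row $k$ by her last $k$ readings, or by all of them if she has fewer. She also chooses a *delay* $h$. This is 2 if she is fresh, 0 if she is informed and $k\le2K$, and the estimate defined below otherwise.
3. Let $w$ be the number of her prepared message. If there is no alarm and the timer equals $(gJ+w)Q$ for an integer $g\ge1$ with $gJQ\ge hT$, she tosses a coin. With probability $\varepsilon$ she *speaks*, which just means that she discards the arm.
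4. If the holding reaches $b_{\ell+1}$ pulls, it *expires* and she discards the arm.

In normal operation $m-1$ players are informed and one is fresh. Each takes a reading, and then an informed player speaks. Her next holdings disturb the rewards of the others, who read her message from their timers. She eventually returns as a fresh listener on a random arm, and the next step begins.

The estimate in rule 2 is obtained by reading the record as if it had been made in this way. A row $k$ of length $r$ holds the speaker's readings in steps $k-r+1,\dots,k$. She last spoke in step $k-r$ if $r<k$, and has not spoken before if $r=k$. This identifies the players and their readings in steps $1,\dots,K$. Regard two of these steps as having the same profile if each player's two readings agree within $4/\ell$. Regard two profiles as sharing the arm of player $i$ if they are joined by a chain of recorded moves made by other speakers. The first readings at each profile then form an array $\hat u$. The listener finds the entry $\hat u_i(a)$ within $4/\ell$ of her current reading. She takes $h$ to be the average of $\sigma_v(a)$ over the cube $\|v-\hat u\|_\infty\le1/\ell$. If any part of this procedure fails or is ambiguous, she takes $h=0$.

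Our second policy is a variant of Policy A of [13] with a random trial length.

**Policy D.** On taking an arm, choose a level $\ell\ge1$ with probability $\kappa \mathrm e^{\ell^2-\ell^3}$, where $\kappa$ is a normalizing constant. Pull the arm $\ell^4$ times and compute $W=\prod_{j=1}^{\ell^4}\exp\{\min(R_j,\ell)/\ell^3\}$. With probability $W\mathrm e^{-\ell^2}$, *commit* to a further number of pulls which is geometric with mean $H_\ell=\mathrm e^{\ell^4}$. Then discard the arm.

Our main result is that two or more memoryless players can learn any solution concept, while one cannot.

**Theorem 2.1.** (a) *Let $\sigma$ be any solution concept. Policy C learns $\sigma$ in every game in which $m\ge2$, each player has at least two arms, the numbers $u_i(a)$ are all distinct, and $u$ is a Lebesgue point of $\sigma$. In particular, one policy learns $\sigma$ for almost every array of every such size.*

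(b) *For $m=1$, no memoryless policy learns to pull the arm with the median mean for almost every triple of Bernoulli arms.*

Teams and caches have many equal means, so part (a) does not cover them. The next theorem does. A *potential* is a function $\Phi$ on $A$ such that $u_i(a')-u_i(a)=\Phi(a')-\Phi(a)$ whenever $a$ and $a'$ differ only in the arm of player $i$.

**Theorem 2.2.** *If the game has a potential $\Phi$ and all players use Policy D, then the fraction of periods in which the profile maximizes $\Phi$ tends to one almost surely.*

**Remark 2.1.** In Theorem 2.1(a), $\sigma_u$ may be a mixed Nash equilibrium, the best pure equilibrium when there is one, the best correlated equilibrium, or the profile maximizing the total or the smallest reward. To make a Borel selection commute with relabelling, apply it to one canonical labelling of each array with distinct entries, and use the uniform distribution on the other arrays. The conclusion has to concern frequencies. Even with unlimited memory, no completely uncoupled rule makes play itself converge to a pure equilibrium in almost all games that have one [2]. Both of our theorems are purely asymptotic, and we make no claim of practical speed. As in [13], memory within a holding is not restricted.

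**Remark 2.2.** Let the players be the slots of a cache, or of several overlapping caches, and let the arms be the pages of a finite catalogue. Suppose that requests are independent and identically distributed, and reward a slot when it is the only one able to serve the current request. The hit probability is then a potential, so Policy D attains the best hit rate of any placement of pages. The proof shows that the policy imitates log-linear learning [4], [11] at a falling temperature, although nobody keeps track of the temperature.

## 3. The proofs

### 3.1. Proof of Theorem 2.1

For part (a), fix the game, a profile $a$ and $\delta\in(0,1)$. Define the *excess* of a set of periods as the number of them with profile $a$, minus $\sigma_u(a)+\delta$ times their total number. Let $D(t)$ be the largest excess of $\{1,\dots,s\}$ for $0\le s\le t$. It suffices to show that $D(t)/t\to0$ almost surely, since $a$ and $\delta$ are arbitrary and the frequencies sum to one.

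We first study a single large level $\ell$. Asymptotic notation refers to $\ell\to\infty$, with constants depending on the game, $\sigma$ and $\delta$, but not on the time or the history. We assume that the entries of $u$ differ by more than $8/\ell$. We also assume that truncation at $\ell^2$ changes each mean by at most $1/(2\ell)$, which holds for large $\ell$ because the change is at most $\mathrm E[R^2]/\ell^2$.

The words 'listener' and 'speech' will refer to level $\ell$ only. A player is *uninformed* if she is not an informed listener. An *entry* is the beginning of a listener's holding. Coins tossed in the same period are taken in a fixed order, and stopping times may fall between them.

The level of a period is the highest level of any holding in it. A period is *still* if all players are listeners, and *settled* if in addition the profile has been constant over the last $2b$ periods. A *flicker* consists of $b$ periods with one profile followed at once by $b$ periods with another. Period $s$ is *spoilt* if one of the following happens within $(s-2Q,s]$.

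- (i) A holding of level above $\ell$ is in progress, or a listener's holding expires.
- (ii) The profile equals some $x$ for $b$ consecutive periods, and the average truncated reward of some player $i$ over them differs from $u_i(x)$ by more than $1/\ell$.
- (iii) Some $B$ consecutive periods contain no still period and no flicker.
- (iv) There are more than $\ell$ entries.

**Lemma 3.1.** *Let $Z(t)$ be the number of spoilt periods of level at most $\ell$ up to time $t$. Then $\mathrm E[Z(t)]\le tN^{-\ell/2}$.*

*Proof.* At most $mt/b_{\ell+1}$ listeners' holdings expire by time $t$, and the expected number of holdings of higher level is at most $2mt/b_{\ell+1}^2$. Each spoils at most $2Q$ periods of level at most $\ell$. Since $b_{\ell+1}\ge N^\ell$, this accounts for (i).

By Hoeffding's inequality, a given window satisfies (ii) with probability at most $2m\exp\{-b/(2\ell^6)\}$. For a given $s$, (iv) has probability at most $(2mQ/N)^{\ell}$.

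For (iii), consider a period of level at most $\ell$ which is not still, and choose a player $j$ who is not a listener. Her holding has length at most $b$. With conditional probability at least $(b^2|A|)^{-3m}$, her next two holdings are blind at level $\ell$ on two different arms, and the next three holdings of every other player are blind at level $\ell$ on that player's current arm. A flicker then occurs within $3b$ periods. Repeat this attempt every $3b$ periods. Since $B=b^\ell$, the probability that a given window satisfies (iii) and contains no holding of higher level is at most $\mathrm e^{-b}$.

These bounds give the lemma, because $\log_2N=(\log_2b)^{25}$ and $Q=N^{o(1)}$. ∎

Call a speech in period $s$ *clean* if there is no other speech in $[s-Q,s+Q]$ and no entry in $(s,s+Q]$. If also none of the periods $s,\dots,s+Q$ is spoilt, call the end of period $s+Q$ a *checkpoint*.

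**Lemma 3.2.** *Suppose that period $s$ is not spoilt.*

(a) *If $r\in(s-Q,s]$ is settled, it contains no alarm. If it also contains no speech, then $r+1$ is settled.*

(b) *If a listener goes through $Q/4$ consecutive periods of $(s-Q,s]$ without an alarm, then one of them is settled.*

(c) *If a speech in period $s$ leads to a checkpoint, then every other player hears a message within $B$ periods of the speech. At the checkpoint only the speaker is uninformed.*

*Proof.* Since (ii) does not occur, $2b$ periods with a constant profile cause no alarm at their end, while a flicker alarms every listener whose holding contains it. This gives (a).

In (b) the periods contain no flicker. Divide them into $B$ blocks of length $B$. Since (iii) does not occur, each block contains a still period. A still period which is not settled lies within $2b$ periods after an entry. Since (iv) does not occur, such periods meet at most $2\ell<B$ blocks.

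In (c) the speaker has had no alarm for $Q$ periods. By (b) and (a), all periods from $s-3Q/4$ to $s$ are settled. So all players are listeners at $s$, with timers at least $3Q/4$. The next $B$ periods are not still, and hence contain a flicker. Every other player therefore has an alarm and hears a message. An informed listener discards her arm only by speaking or by expiry, so these players remain informed. ∎

We now describe the *step* that follows a checkpoint. It runs until the next speech, and the description holds as long as no period is spoilt. Let $j$ be the last speaker. Until her next entry, every $B$ consecutive periods contain a flicker, so the other timers stay at most $B$. She enters on a uniformly distributed arm. From then on the profile is constant, she has no alarm, and the others have alarms only in the first $2b$ periods. All timers thus agree within $Q/4$, and each player takes exactly one reading, which is within $2/\ell$ of her mean. If the next speech leads to a checkpoint, everyone else hears exactly the speaker's message, because $Q/4+B<Q/2$.

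Put
$$p=\max\{mQ/N,\ (m(Q+1)\varepsilon)^{1/2}\}=N^{-1+o(1)}.$$
From any stopping time,
$$\mathrm P(\text{an entry within }Q\text{ periods})\le p,\qquad \mathrm P(\text{a speech within }Q\text{ periods})\le p^2.\tag{3.1}$$
Call a step *late* if the entry has not come within $T/\sqrt c$ periods of the previous speech, or the new speech has not come within $(h+c^{-1/2})T$ periods of the entry. Here $h$ is the smallest delay chosen in the step. Player $j$ has a chance $1/N$ of entering at least once every $b$ periods. After her delay, a listener has a chance $\varepsilon=cJQ/T$ of speaking every $JQ$ periods. So a step becomes late before a spoilt period with probability at most $\mathrm e^{-\sqrt c/2}\le p$. In a step which is not late the speaker is informed, since informed delays are at most 1 and the fresh delay is 2.

One step arises differently. If the first settled period comes strictly before the first spoilt period, call its end the *founding time*. The *prelude* consists of the periods up to the founding time or, if there is none, the periods before the first spoilt one. By Lemma 3.2(b), every listener in the prelude is fresh and has made at most $Q/4$ pulls. Founding at time $s$ thus requires an entry by each player in $(s-Q/4,s]$, and so
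$$\mathrm P(\text{founding by time }t)\le t(Q/N)^m.\tag{3.2}$$
At the founding time all timers again agree within $Q/4$. A step follows as above, with the founding time in place of the entry, except that every player is fresh and has delay 2.

A *start* is the founding time, or a checkpoint at which all informed players last heard the step number $c^2$. In the step after a start, everyone prepares a message with step number 1. The next lemma is the key estimate. Each further uninformed player multiplies the time needed for recovery by about $N$, but losing that player also has probability only about $1/N$. This is why the policy need not depend on $m$.

**Lemma 3.3.** *From a stopping time at which at most $j\ge1$ players are uninformed, the expected time until the next start or spoilt period is at most $N^{j+o(1)}+O(c^2T)$. The expected length of the prelude is at most $N^{m+o(1)}$.*

*Proof.* Stop all waiting times at the next spoilt period. Until then, only a speech can increase the number of uninformed players, and only by one.

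With probability at least $(N|A|)^{-j}$, the next holding of every uninformed player is as a listener on her current arm. Holdings of other kinds end within $b$ periods, and new listeners make at least $2b$ pulls. On this event there is therefore a speech or a settled period within $2b$ periods. The expected wait for one of these is $N^{j+o(1)}$, which proves the claim about the prelude. From a settled period the expected wait for a speech is at most $2T+2JQ+JQ/\varepsilon=O(T)$. Hence
$$\mathrm E[\text{time until the next speech}]\le N^{\min(j,m)+o(1)}+O(T).\tag{3.3}$$

Let $s_0$ be the stopping time and $s_1,s_2,\dots$ the later speeches. For $k\ge0$ let $F_k$ be the event that $s_{k+1}$ comes within $Q$ periods of $s_k$. Let $E_k$ be the event that $F_k$ fails and there is an entry in those $Q$ periods. Both events are decided by time $\min(s_k+Q,s_{k+1})$. If $s_k$ is not clean, then $F_{k-1}$, $F_k$ or $E_k$ occurs. So if none of $s_1,\dots,s_i$ is clean, then
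$$\sum_{k=0}^i(2\cdot\mathbf 1_{F_k}+\mathbf 1_{E_k})\ge i.$$
By (3.1), each of the at most $3^{i+1}$ patterns satisfying this has probability at most $p^i$. Between $s_i$ and $s_{i+1}$ at most $j+i$ players are uninformed. Applying (3.3) at $s_0$, and at $s_i+Q$ for $i\geq1$ when $F_i$ fails, we find that the expected time until a checkpoint is at most
$$\sum_{i\ge0}3^{i+1}p^i\bigl(N^{\min(j+i,m)+o(1)}+O(T)\bigr)\le N^{j+o(1)}+O(T).$$

Taking $j=1$, the expected time from one checkpoint to the next is $O(T)$. From a checkpoint, with probability $1-O(c^2p)\ge\frac12$, none of the next $c^2$ steps is late or ends in a speech that is not clean, before a spoilt period occurs. In that case the messages are heard correctly and their step numbers are cyclically consecutive, so a start or a spoilt period is reached. The expected number of checkpoints needed is thus $O(c^2)$, and the lemma follows. ∎

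A *round* begins at a start and normally ends at the next start, after $c^2$ steps. Let $a_k$ be the profile at which the readings of its $k$th step are taken, and let $j_k$ be the speaker. Call the round *rich* if both of the following hold.

- Every triple $(x,j,x')$, with $x$ and $x'$ agreeing outside coordinate $j$, occurs as $(a_k,j_k,a_{k+1})$ for some $k<K$.
- Every player equals $j_k$ for some $k\in[K,2K]$.

We *break off* a round as soon as a step becomes late or a speech is seen not to be clean. We also break it off at the checkpoint after step $2K$ if it is not rich. Separately, we end it just before any spoilt period. A period which is in no round and is not in the prelude is called *lost*.

All rows of the record are rewritten in the first $2K$ steps of a round. If the round is rich, they then contain every reading of steps $1,\dots,K$. The procedure of Section 2 recovers the players and arms up to relabelling, with $\|\hat u-u\|_\infty\le2/\ell$. In each later step all informed players identify $a_k$ and choose the same delay $h_k$. The cube over which they average lies in the cube $\|v-u\|_\infty\le3/\ell$ and fills a fixed fraction of it. As $u$ is a Lebesgue point,
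$$h_k=\sigma_u(a_k)+o(1),\qquad 2K<k\le c^2.\tag{3.4}$$

**Lemma 3.4.** *Given the history at the beginning of a round, the following hold.*

(a) *The largest excess of an initial segment of the round has mean $O(T)$.*

(b) *The round is broken off with probability at most $\frac12$. Let $L$ be the time from its being broken off until the next start or spoilt period, with $L=0$ if it is not broken off. Then $\mathrm E[L]\le T$, except that for a round beginning at the founding time $\mathrm E[L]\le T+N^{m-1+o(1)}$.*

*Proof.* Consider the Markov chain on pairs $(x,j)$ which redraws coordinate $j$ of $x$ uniformly and replaces $j$ by a uniformly chosen different player. It is irreducible and doubly stochastic, and it does not depend on $\ell$.

In each step after the first, the informed players have the same delay. Let $G_i$ be the index of the first successful toss of player $i$ in the step, extending the tosses if necessary. These are independent geometric variables with parameter $\varepsilon$, and are independent of the new arm. Player $i$ can be the speaker only if $G_i\le G_{i'}+1$ for every informed $i'$, which has probability at most $(1+O(\varepsilon))/(m-1)$. So, given $(a_1,j_1)$, the probability that the round proceeds through any specified initial sequence of pairs $(a_k,j_k)$ is at most $(1+O(\varepsilon))^{c^2}\le2$ times its probability under the chain.

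For (a), put
$$f(x)=\sigma_u(x)\bigl(\mathbf 1\{x=a\}-\sigma_u(a)-\delta\bigr)+\frac{\delta}{2|A|}.$$
A completed step $k>2K$ spends $(h_k+o(1))T$ periods at $a_k$ and $o(T)$ periods elsewhere. By (3.4), its excess is at most $Tf(a_k)$. The first $2K$ steps take at most $2T+4KT/\sqrt c=O(T)$ periods, and an unfinished step also takes $O(T)$ periods.

The stationary mean of $f$ is $-\delta/(2|A|)<0$. So for small $\lambda>0$ the transition matrix of the chain, weighted by $\mathrm e^{\lambda f}$, has spectral radius less than one. It follows that $\sup_n\sum_{2K<k\le n}f(a_k)$ has an exponential tail under the chain, uniformly in the initial state and in $K$. The factor 2 carries this bound over to the round, which proves (a).

For (b), we apply Lemma 3.3 at the moment the round is broken off. Leaving aside the step after the founding time, there are three cases.

- A step becomes late, or an entry follows a speech within $Q$ periods. This has probability $O(c^2p)$, and at most two players are then uninformed.
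- A second speech follows a speech within $Q$ periods. This has probability at most $c^2p^2$, and at most three players are then uninformed.
- The round is not rich. By comparison with the chain, this has probability $O(\mathrm e^{-\gamma K})$ for some $\gamma>0$, and one player is then uninformed.

The first two cases contribute $N^{1+o(1)}=o(T)$ to $\mathrm E[L]$. The third contributes $O(\mathrm e^{-\gamma K}c^2T)=o(T)$, since $K=(\log_2c)^2$. The step after the founding time causes a break with probability $O(p)$, and so contributes at most $N^{m-1+o(1)}$. ∎

Let $M(t)$ be the number of rounds begun by time $t$. Each coin toss of a player uses up at least $JQ$ periods, so the expected number of speeches by time $t$ is at most $mt\varepsilon/(JQ)=mtc/T$. A complete round contains $c^2$ speeches. Every round but the last is complete, is broken off, or is followed by a period counted in $Z(t)$ before the next round begins. Also, $M(t)\ge1$ requires founding by time $t$ or $Z(t)\ge1$. By (3.2) and Lemma 3.4(b),
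$$\mathrm E[M(t)]\le\frac{mt}{cT}+\frac12\mathrm E[M(t)]+2\,\mathrm E[Z(t)]+t\Bigl(\frac QN\Bigr)^m.$$
Since $m\ge2$, we have $T\le N^m/c$. Lemma 3.1 and (2.1) now give
$$T\,\mathrm E[M(t)]=O(tQ^m/c)=O(t/b).\tag{3.5}$$

We can now bound three quantities up to time $t$.

First, add up the largest initial excesses of all the rounds. By Lemma 3.4(a) and (3.5), the sum has mean $O(t/b)$.

Second, count the lost periods of level at most $\ell$. Every run of unspoilt lost periods follows either a break or a spoilt period of level at most $\ell$. (The period after one of higher level is itself spoilt.) The run ends by the next start or spoilt period. By Lemmas 3.1, 3.3 and 3.4, the count has mean at most
$$T\,\mathrm E[M(t)]+t(Q/N)^mN^{m-1+o(1)}+N^{m+o(1)}\,\mathrm E[Z(t)]=O(t/b).$$

Third, count the periods of level exactly $\ell$ in the prelude. Each lies in a blind holding of level $\ell$ or among the first $Q/4$ pulls of a listener. The count therefore has mean at most $mt(1/b+Q/N)=O(t/b)$.

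It remains to combine the levels. Given a large $t$, let $\ell$ be the largest level with $N_\ell^{m+1}\le t$, and consider the rounds of all levels $k\ge\ell$. Every period in a round of level $k$ has level exactly $k$, so these rounds are disjoint. Take a period outside all of them. If it has level $k\ge\ell$, it is counted in the second or third quantity for level $k$. If it has level below $\ell$, it is counted in the second quantity for level $\ell$, or it lies in the prelude for level $\ell$. That prelude has mean length at most $N_\ell^{m+o(1)}\le t/b_\ell$. Each period has excess at most one, so
$$\mathrm E[D(t)]=O\Bigl(\sum_{k\ge\ell}\frac t{b_k}\Bigr)=O\Bigl(\frac t{b_\ell}\Bigr).$$
Now $\log_2t<(m+1)\log_2N_{\ell+1}$, and $\log_2N_{\ell+1}$ is a fixed power of $\log_2b_\ell$. Hence $\mathrm E[D(t)]=O(t/(\ln t)^2)$, and so
$$\sum_n\mathrm P\bigl(D(2^n)>2^n/\sqrt n\bigr)<\infty.$$
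As $D$ is nondecreasing, the Borel–Cantelli lemma gives $D(t)/t\to0$ almost surely. This proves (a).

For (b), suppose that such a policy exists. Then there are means $w<x<y<z$ for which it succeeds on both $(w,x,y)$ and $(x,y,z)$. Each of the four arms must have frequency zero in one of these problems, so holdings on each of them are almost surely finite. In either problem, delete the holdings on the arm other than $x$ and $y$. Holdings are independent and identically distributed, so what remains has the law of the two-armed problem $(x,y)$. In that problem the first triple forces the frequency of $x$ to tend to one, and the second forces the frequency of $y$ to tend to one. This contradiction completes the proof.

### 3.2. Proof of Theorem 2.2

Call a profile *good* if it maximizes $\Phi$, and *bad* otherwise. Choose $\Delta>0$ so that $\Phi\le\max\Phi-\Delta$ at every bad profile. Let $\ell$ be large and write $H=H_\ell$. We write $f\asymp g$ when each side is at most a constant times the other, with constants depending only on the game.

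Whatever the other players do, a holding leads to a commitment at level $\ell$ with probability between $\kappa\mathrm e^{-\ell^3}$ and $\kappa\mathrm e^{\ell^2-\ell^3}$. Suppose that the profile is $a$ throughout a trial by player $i$, and let $\bar u=\mathrm E[\min(R,\ell)]=u_i(a)-O(1/\ell)$. Jensen's inequality and Hoeffding's lemma give $\mathrm e^{\ell\bar u}\le\mathrm E[W]\le\mathrm e^{\ell\bar u+1/8}$. The probability $q_\ell(i,a)$ of a commitment at level $\ell$ therefore satisfies
$$q_\ell(i,a)\asymp\mathrm e^{\ell u_i(a)-\ell^3},\qquad\sum_{k>\ell}q_k(i,a)\asymp\theta\,q_\ell(i,a),\qquad\theta:=\mathrm e^{\ell^3-(\ell+1)^3}.\tag{3.6}$$

A *search* runs from time 0, or from the end of a commitment of level at least $\ell$, until the same player next commits at level at least $\ell$. Whatever the others do, its expected length is
$$O(\mathrm e^{\ell^3}H_{\ell-1})\le H\mathrm e^{-2\ell^3},\tag{3.7}$$
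and it ends at a level above $\ell$ with probability $O(\mathrm e^{-\ell^2})$. Let $\rho_\ell$ be the time by which all players have finished their first search. Let $E_\ell$ be the event that the resulting commitments all have level exactly $\ell$ and are all still in force at $\rho_\ell$. Except with probability $O(\mathrm e^{-\ell^3})$, we have $\rho_\ell\le H\mathrm e^{-\ell^3}$ and each of these commitments lasts longer than that. Thus $\mathrm P(E_\ell)=1-O(\mathrm e^{-\ell^2})$.

Call $(\rho_\ell,\rho_{\ell+1}]$ *stage* $\ell$. On $E_\ell$ we modify it in three ways. Commitments of level above $\ell$ never end, no commitment ends during another player's search, and commitments that would end simultaneously continue instead. Say that a player is *promoted* when she commits at a level above $\ell$, and let $F$ be the set of promoted players. The modified stage has $m$ *phases*, each ending with a promotion. Commitments are geometric, so each period in which everyone is committed is followed by a search with a probability of order $1/H$ that depends only on $\ell$ and $|F|$. The searcher is uniform outside $F$.

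By (3.6), each search ends in promotion with probability $\asymp\theta$. The modified stage thus has $O(1/\theta)$ searches and length $O(H/\theta)$ in expectation. By (3.7), the probability that any of the three modifications takes effect is
$$O\Bigl(\frac{H}{\theta H_{\ell+1}}+\frac{\mathrm e^{-2\ell^3}}\theta+\frac1{\theta H}\Bigr)=O(\mathrm e^{-\ell^3}).$$
This is summable, so we may work with the modified stage.

Fix a phase, and consider only the profiles that agree with the arms held by $F$. Let $P$ be the transition matrix which chooses $i\notin F$ uniformly and redraws her arm with probability proportional to $\mathrm e^{\ell u_i}$. It is reversible with respect to the distribution $\mu\propto\mathrm e^{\ell\Phi}$. By (3.6), a search leads from $a$ to $a'$ with promotion with probability $\asymp\theta P(a,a')$. Conditionally on no promotion, it follows a transition matrix $\tilde P\asymp P$.

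The stationary probability of a state in a finite irreducible chain is proportional to the sum, over spanning trees directed towards that state, of the products of the transition probabilities along the edges [8, Chapter 6, Lemma 3.1]. So the stationary distribution of $\tilde P$ satisfies $\tilde\mu\asymp\mu$. If the phase begins at a good profile $x$, then $\mu(x)\ge1/|A|$, the bad profiles have $\mu$-probability $O(\mathrm e^{-\Delta\ell})$, and
$$\tilde P^k(x,a)\le\frac{\tilde\mu(a)}{\tilde\mu(x)}=O(\mu(a))\qquad\text{for all }k\ge0.\tag{3.8}$$
For some constant $\gamma>0$, the phase ends at $a'$ with probability at most
$$O(\theta)\sum_{k\ge0}(1-\gamma\theta)^k(\tilde P^kP)(x,a'),\tag{3.9}$$
which is $O(\mu(a'))$ by (3.8). A phase that begins at a good profile therefore ends at a bad one with probability $O(\mathrm e^{-\Delta\ell})$.

The same bound holds for the first phase from any initial profile. Here $F$ is empty and all entries of $\tilde P^m$ are at least $\mathrm e^{-O(\ell)}$, so $\sum_k\|\tilde P^k(x,\cdot)-\tilde\mu\|_1\le\mathrm e^{O(\ell)}$. Replacing $\tilde P^k(x,\cdot)$ by $\tilde\mu$ in (3.9) thus costs only $\theta\mathrm e^{O(\ell)}=O(\mathrm e^{-\ell^2})$. Apply these bounds to stages $\ell-1$ and $\ell$. With probability $1-O(\mathrm e^{-\Delta\ell})$, the event $E_\ell$ occurs and every phase of stage $\ell$ begins at a good profile.

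Consider a phase that begins at a good profile, and in it the $r$th period in which everyone is committed. Which of these periods are followed by a search is independent of the outcomes of the searches. By (3.8), the $r$th one exists and has a bad profile with probability $O(\mathrm e^{-\Delta\ell})$. By (3.7), the expected number of search periods among the first $s$ periods of the stage is $O(s\mathrm e^{-2\ell^3})$. Markov's inequality now shows that, except with probability $O(\mathrm e^{-\Delta\ell/2})$, at most $s\mathrm e^{-\Delta\ell/2}$ of the first $s$ periods of the stage have a bad profile.

The stage is longer than $\mathrm e^{2\ell^4}$ with probability $O(\mathrm e^{-\ell^2})$. Take a union bound over the $O(\ell^4)$ powers of two $s\le2\mathrm e^{2\ell^4}$, and apply the Borel–Cantelli lemma. Almost surely, for all large $\ell$, the fraction of periods with a bad profile in every initial segment of stage $\ell$ is at most $2\mathrm e^{-\Delta\ell/2}$. Since the times $\rho_\ell$ are finite and tend to infinity, the theorem follows.
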